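\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nset}{\mathcal{N}}

\title{Closed-form sharp bounds for measures of benefit under noncompliance, for any number of outcome levels and any limit on defiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of benefit, the probability of no harm and the relative treatment effect describe how a treatment acts on individuals without assigning scores to an ordinal outcome. None is identifiable. For trials with noncompliance, sharp symbolic bounds have been found by computer, separately for each number $K\le 7$ of outcome levels. We give the sharp bounds on all three estimands in closed form for every $K$ and every upper limit on the proportion of defiers. They can be evaluated in $O(K)$ operations and extend to real-valued outcomes. With defiers unrestricted, we find the exact number of linear terms needed to write out the bounds on the two probabilities, which is of order $K2^K$. For an instrument with three levels, we show that no formula of the same kind exists.

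\noindent defiers; instrumental variable; noncompliance; probability of benefit; relative treatment effect
\end{abstract}

\section{Introduction}

An average effect does not say how many patients a treatment helps or harms, and for an ordinal outcome it depends on an arbitrary scoring of the levels. The probability of benefit, the probability of no harm and the relative treatment effect avoid both problems. They depend on the joint distribution of two potential outcomes, so even a perfect trial only bounds them. Noncompliance adds a second difficulty, because the marginal distributions are then unknown as well.

\citet{lu2018} and \citet{lu2020} give sharp bounds for ordinal outcomes when the margins are known; see \citet{makarov} and \citet{fanpark} for continuous outcomes. \citet{gsj} allow unmeasured confounding. Without an instrument, their Theorems 1--3 cover any number $K$ of outcome levels. With a binary instrument, they obtain the bounds by vertex enumeration, with and without defiers. They print them for $K=3$ and supply code for $K\le7$. \citet{russell} bounds functionals of the joint distribution by numerical optimization, and \citet{song} characterize the compatible joint distributions by exponentially many inequalities. \citet{boush} list the $5\cdot4^{K-1}-2^{K+2}+4$ terms of the sharp bound on the average treatment effect with a binary instrument, extending \citet{bp}. \citet{noack} uses the proportion of defiers as a sensitivity parameter for marginal distributions and average effects.

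To our knowledge, once defiers are allowed, no formula valid for general $K$ is available for any of the three measures of benefit. Nor are there formulas for the cases between excluding defiers and leaving them unrestricted.

We give such formulas in Theorems \ref{psi}--\ref{phi}. They contain the perfect-trial bounds and all the bounds of \citet{gsj} as special cases. We then count the linear terms in the bounds, extend them to real-valued outcomes, and show that their structure is lost with a three-level instrument. The proof starts from the outcome distributions of never-takers and always-takers, a parametrization used for marginal effects by \citet{huber} and \citet{kitagawa}, and applies the perfect-trial bounds to compliers and to defiers. This leaves a maximization over two unknown distributions of a minimum over cut points. The main new step is to show that the maximum and minimum can be exchanged without averaging over cut points. For this we use two opposed copies of the systematic sampling scheme of \citet{madow}.

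\section{Preliminaries}

Let $Z$ be a binary instrument, $X$ a binary treatment and $Y\in\{0,\ldots,K-1\}$ the outcome, with $K\ge2$. We assume that $X=X(Z)$, that $Y=Y(X)$, and that $Z$ is independent of $\{X(0),X(1),Y(0),Y(1)\}$. This is the noncompliance setting of \citet{gsj}. A subject is a never-taker, always-taker, complier or defier according as $\{X(0),X(1)\}$ is $(0,0)$, $(1,1)$, $(0,1)$ or $(1,0)$. For $0\le\lambda\le1$, the model $\M_\lambda$ adds the restriction $\pr(\text{defier})\le\lambda$. Thus $\M_0$ excludes defiers and $\M_1$ is unrestricted.

The estimands are
\[
\psi=\pr\{Y(1)\ge Y(0)\},\qquad \theta=\pr\{Y(1)>Y(0)\},\qquad \phi=\theta-\pr\{Y(1)<Y(0)\}.
\]
They equal $E[f\{Y(0),Y(1)\}]$ for $f(i,j)=1(j\ge i)$, $1(j>i)$ and $\mathrm{sign}(j-i)$, respectively. The observed law $p$ consists of the probabilities $p_{xy\cdot z}=\pr(X=x,Y=y\mid Z=z)$. Put
\[
m_x(y)=\min(p_{xy\cdot0},p_{xy\cdot1}),\qquad e_0=\pr(X=0\mid Z=1),\qquad e_1=\pr(X=1\mid Z=0),
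\]
and write $|m|$ for the total mass of a nonnegative vector $m$. By Lemma \ref{strata} in the supplementary material, $p$ is compatible with $\M_\lambda$ if and only if
\[
\max(e_0-|m_0|,\;e_1-|m_1|)\le\min(e_0,e_1,\lambda).
\]
We assume compatibility throughout. Bounds are \emph{sharp} if they are the infimum and supremum of the estimand over the distributions in the model that generate $p$. By mixing, every value strictly between sharp bounds is attained.

\subsection{Previous bounds}

Let $\mu_0,\mu_1$ be nonnegative vectors on the outcome levels with equal total mass. Put $\Delta(k)=\sum_{y\ge k}\{\mu_1(y)-\mu_0(y)\}$ and $\Gamma(k)=\Delta(k)-\mu_1(k)$ for $0\le k\le K-1$. The maximum of $\sum_{i,j}\{f(i,j)-1\}\mu(i,j)$, over nonnegative $\mu$ with margins $\mu_0$ and $\mu_1$, is
\begin{equation}\label{trial}
\min_k\Delta(k)\ \text{ for }\psi,\qquad \min_k\Gamma(k)\ \text{ for }\theta,\qquad \min_{k<k'}\{\Gamma(k)+\Gamma(k')\}\ \text{ for }\phi.
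\end{equation}
The first two expressions are due to \citet{lu2018}. The third is the upper bound of \citet{lu2020}, with their indices $(j,m)$ replaced by $k=j-1$ and $k'=j+m-1$. These results are stated for total mass one and extend by scaling. We call $k$ and $k'$ cut points.

\section{Novel bounds}

Define the observable contrasts
\[
\Delta_z(k)=\sum_{y\ge k}\{p_{1y\cdot z}-p_{0y\cdot(1-z)}\},\qquad \Gamma_z(k)=\Delta_z(k)-p_{1k\cdot z}.
\]
For functions $g,h$ of the outcome, and with $a_+=\max(a,0)$, define
\begin{align*}
H(s,t;g,h)&=se_0-te_1+(t-s)\lambda+\sum_y\big[m_0(y)\{g(y)-s\}_++m_1(y)\{t-h(y)\}_+\big],\\
R(g,h)&=\min\{H(s,t;g,h):\ s,t\text{ integers},\ 0\le s\le t\le4\}.
\end{align*}
When $\lambda=1$ it suffices to take $s=t$, and for $\psi$ and $\theta$ it suffices to take $t\le2$.

Each bound below is a minimum over two or four cut points in $\{0,\ldots,K-1\}$. Those named $k,k'$ belong to the compliers and those named $l,l'$ to the defiers. The term $R$ accounts for the never-takers and always-takers. Let $N(y)$ be the number of these cut points, counted with multiplicity, that are at most $y$, and put
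\[
g_N(y)=N(y)-1(y=K-1),\qquad h_N(y)=N(y-1)+1(y=0).
\]
Lower bounds use the law $\bar p$ with the outcome scale reversed, $\bar p_{xy\cdot z}=p_{x(K-1-y)\cdot z}$. All proofs are in the supplementary material.

\subsection{Bounds for $\psi$}

\begin{theorem}\label{psi}
For every $K\ge2$ and $\lambda\in[0,1]$, the sharp bounds in $\M_\lambda$ are $1-\theta_U(\bar p)\le\psi\le\psi_U(p)$, where
\[
\psi_U(p)=1+\min_{k,l}\{\Delta_1(k)+\Delta_0(l)+R(N,N)\}
\]
and $\theta_U$ is given in Theorem \ref{theta}. Both bounds are attained.
\end{theorem}

Replacing each $m_x(y)$ by one of its two arguments produces a linear bound. For example, take $K=3$, $k=2$, $l=1$ and $s=t=1$, and replace $m_0(2)$ by $p_{02\cdot1}$ and $m_1(0)$ by $p_{10\cdot1}$. This gives $\psi\le2-p_{10\cdot0}-p_{02\cdot0}-p_{01\cdot1}-p_{11\cdot1}$, the fourth upper term in Result 1 of \citet{gsj}.

\subsection{Bounds for $\theta$}

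\begin{theorem}\label{theta}
For every $K\ge2$ and $\lambda\in[0,1]$, the sharp bounds in $\M_\lambda$ are $1-\psi_U(\bar p)\le\theta\le\theta_U(p)$, where
\[
\theta_U(p)=1+\min_{k,l}\{\Gamma_1(k)+\Gamma_0(l)+R(g_N,h_N)\}.
\]
Both bounds are attained.
\end{theorem}

The indicators in $g_N$ and $h_N$ appear because a never-taker at the top level and an always-taker at the bottom level cannot benefit.

\subsection{Bounds for $\phi$}

\begin{theorem}\label{phi}
For every $K\ge2$ and $\lambda\in[0,1]$, the sharp bounds in $\M_\lambda$ are $-\phi_U(\bar p)\le\phi\le\phi_U(p)$, where
\[
\phi_U(p)=1+\min_{k<k',\;l<l'}\{\Gamma_1(k)+\Gamma_1(k')+\Gamma_0(l)+\Gamma_0(l')+R(g_N,h_N)\}.
\]
Both bounds are attained.
\end{theorem}

For $\lambda=0$ the complier margins are identified, and the theorems reduce to \eqref{trial} applied to the compliers. If $G_1\le G_2$ are the two smallest of the $K$ numbers $\Gamma_1(k)-\Gamma_0(k)$, then
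\[
\psi_U=1+\min_k\{\Delta_1(k)-\Delta_0(k)\},\qquad \theta_U=1-p_{10\cdot0}-p_{0(K-1)\cdot1}+G_1,\qquad\phi_U=\theta_U+G_2.
\]
If also the two arms have the same law, there are no compliers and the differences vanish. This gives Theorems 1--3 of \citet{gsj}.

For any $\lambda$, all six bounds can be evaluated in $O(K)$ operations. For each of the at most fifteen pairs $(s,t)$, the expression to be minimized is a sum over $y$. Its $y$th term depends only on the numbers of complier and defier cut points that are at most $y-1$ and at most $y$. The minimum is therefore a shortest path through $K$ layers with at most nine states each.

\subsection{The number of linear terms}

Symbolic bounds are usually reported as a list of linear expressions. For $\psi$ and $\theta$ we can determine the shortest such list.

\begin{theorem}\label{count}
In $\M_1$, the smallest number of affine functions of $p$ whose minimum equals the sharp upper bound at every compatible $p$ is
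\[
(3K-5)2^{K-1}+3\ \text{ for }\psi,\qquad (5K-12)2^{K-2}+4\ \text{ for }\theta.
\]
The same numbers apply to the lower bounds on $\theta$ and $\psi$, respectively, written as maxima.
\end{theorem}

The proof identifies the terms. For $K=3$ the counts are 19 and 10, the lengths of the lists in Results 1 and 3 of \citet{gsj}. For $K=7$ they are 1027 and 740. The lists grow exponentially, as \citet{boush} found for the average effect. Theorems \ref{psi}--\ref{phi} avoid this growth by leaving the minima $m_x(y)$ unexpanded.

\subsection{Real-valued outcomes}

Now let the potential outcomes take arbitrary real values. Let $P_{xz}(A)=\pr(X=x,Y\in A\mid Z=z)$, and let $m_x$ be the largest measure lying below both $P_{x0}$ and $P_{x1}$. For real $k$ put
\[
\Delta_z(k)=P_{1z}[k,\infty)-P_{0(1-z)}[k,\infty),\qquad\Gamma_z(k)=\Delta_z(k)-P_{1z}\{k\}.
\]
Replace the sums in $H$ by integrals with respect to $m_0$ and $m_1$. Let $g_N=N$, let $h_N(y)$ be the number of cut points strictly below $y$, and let $\bar p$ be obtained by replacing $Y$ with $-Y$.

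\begin{theorem}\label{real}
With these definitions, and with infima over real cut points in place of minima, the bounds in Theorems \ref{psi}--\ref{phi} are sharp for every observed law compatible with $\M_\lambda$. The endpoints need not be attained.
\end{theorem}

Applying the theorem to the outcome $Y-dX$ gives sharp bounds on $\pr\{Y(1)-Y(0)\le d\}$ for each $d$. This extends the bounds of \citet{makarov} to trials with noncompliance and defiers.

\subsection{Instruments with three levels}

When $\lambda=1$, every linear term obtained from Theorems \ref{psi}--\ref{phi} has integer coefficients that are bounded independently of $K$. Both properties fail for larger instruments. Call a bound \emph{valid} if it holds for every distribution in the model.

\begin{theorem}\label{three}
Let $Z\in\{1,2,3\}$, with no restriction on $\{X(1),X(2),X(3)\}$. Let $M\ge2$ and $K\ge4M+5$. There are a compatible law $p^*$ and levels $c_0<\cdots<c_M$ with the following property. In any valid affine lower bound on $\psi$, $\theta$ or $(1+\phi)/2$ that is sharp at $p^*$, the coefficients $\xi_r$ of $p_{1c_r\cdot1}$ satisfy
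\[
\xi_{r+1}-\xi_r=\frac{2^{M-r-2}}{2^M-1}\qquad(r=0,\ldots,M-1).
\]
Consequently, none of the six sharp bounds can be written for all $K$ as a piecewise affine function whose coefficients are integers, or belong to one fixed finite set.
\end{theorem}

\section{Numerical Example}

Consider a constructed trial with $K=4$ and 20\% noncompliance in each arm:
\[
(p_{0y\cdot0})_y=(0.35,0.25,0.15,0.05),\quad(p_{1y\cdot1})_y=(0.05,0.15,0.25,0.35),\quad p_{1y\cdot0}=p_{0y\cdot1}=0.05.
\]
This law is compatible with every $\M_\lambda$. Table \ref{tab} gives the sharp bounds. On the reversed scale, the lower bounds for $\psi$, $\theta$ and $\phi$ come from $(k,l)=(1,3)$, $(k,l)=(2,0)$ and $(k,k',l,l')=(1,2,0,3)$, respectively.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
 & lower bound & upper bound\\\hline
$\psi$ & $0.60-\min(\lambda,0.05)$ & $1.00$\\
$\theta$ & $0.40-\min(\lambda,0.10)$ & $0.90$\\
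$\phi$ & $0.10-2\min(\lambda,0.05)$ & $0.90$\\\hline
\end{tabular}
\caption{Sharp bounds when the proportion of defiers is at most $\lambda$.\label{tab}}
\end{table}

At least 30\% of subjects benefit, however many defiers there are. The data imply that more subjects benefit than are harmed exactly when $\lambda<0.05$. At $\lambda=1$, substituting the separate lower bounds into $\phi=\psi+\theta-1$ gives $-0.15$, whereas the sharp bound is $0$.

\section{Discussion}

With a binary instrument, each sharp bound is determined by one or two cut points for the compliers and the same number for the defiers, however fine the outcome scale. There is thus no computational reason to coarsen the outcome, and the assumption of no defiers can be relaxed continuously. Theorem \ref{three} shows that larger instruments require formulas of a different kind.

We have not counted the linear terms for $\phi$, and we have not treated drop-out. The results concern population probabilities. The bounds are not differentiable where their terms tie, and confidence intervals must take this into account.

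\section*{Supplementary material}

\subsection*{S1. Proof of Theorems \ref{psi}--\ref{phi}}

Let $q=1$ for $\psi$ and $\theta$, and $q=2$ for $\phi$. Let $C$ and $D$ be the sets of complier and defier cut points, each of size $q$. Put $(a_z,g,h)=(\Delta_z,N,N)$ for $\psi$, and $(a_z,g,h)=(\Gamma_z,g_N,h_N)$ otherwise. Define
\begin{align*}
\Nset&=\{n=(n_0,n_1):\ 0\le n_x\le m_x,\ \ e_0-|n_0|=e_1-|n_1|\le\lambda\},\\
F(n;C,D)&=\sum_{k\in C}a_1(k)+\sum_{l\in D}a_0(l)+g\cdot n_0-h\cdot n_1.
\end{align*}

\begin{lemma}\label{strata}
The law $p$ is compatible with $\M_\lambda$ if and only if $\Nset$ is nonempty. In that case the estimand has maximum $1+\max_{n\in\Nset}\min_{C,D}F(n;C,D)$.
\end{lemma}

\begin{proof}
Given a distribution in $\M_\lambda$ that generates $p$, put $n_0(y)=\pr\{\text{never-taker},Y(0)=y\}$ and $n_1(y)=\pr\{\text{always-taker},Y(1)=y\}$. The unnormalized margins of $Y(0)$ and $Y(1)$ in the other two strata must be
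\begin{equation}\label{margins}
\mu_0(y)=p_{0y\cdot(1-z)}-n_0(y),\qquad\mu_1(y)=p_{1y\cdot z}-n_1(y),
\end{equation}
with $z=1$ for compliers and $z=0$ for defiers. These are nonnegative, and the defiers have mass $e_0-|n_0|=e_1-|n_1|$. Hence $n\in\Nset$.

Conversely, let $n\in\Nset$. In each of the two strata the margins \eqref{margins} are nonnegative and have equal mass. Choose any joint distributions with these margins, any $Y(1)$ for never-takers and any $Y(0)$ for always-takers. The result lies in $\M_\lambda$ and generates $p$.

For fixed $n$ we may therefore maximize the contribution of each stratum to $E(f-1)$ separately. For $\psi$, never-takers and always-takers contribute at best $0$. For $\theta$ and $\phi$ they contribute at best $-n_0(K-1)-n_1(0)$. The other two strata are covered by \eqref{trial}, in which a cut point $k$ contributes
\[
a_z(k)+\sum_{y\ge k}n_0(y)-\sum_{y\ge k}n_1(y)
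\]
for $\psi$, and the same with the last sum over $y>k$ for $\theta$ and $\phi$. The total is $\min_{C,D}F(n;C,D)$.
\end{proof}

The set $\Nset$ is nonempty exactly when some $\pi\le\lambda$ lies in $[e_x-|m_x|,e_x]$ for both $x$. This is the condition stated in Section 2. The next two lemmas hold with the outcome levels replaced by any finite set of cells, provided $\Nset$ is nonempty.

\begin{lemma}\label{order}
Let $g,h$ be real vectors and let $n^*$ maximize $g\cdot n_0-h\cdot n_1$ over $\Nset$.

(a) For every nondecreasing $\rho:\mathbb R\to\mathbb R$, applied coordinatewise, $n^*$ also maximizes $\rho(g)\cdot n_0-\rho(h)\cdot n_1$.

(b) If $g$ and $h$ take values in $\{0,\ldots,2q\}$, the maximum equals $R(g,h)$. The minimum defining $R$ is attained with $t\le2q$, and also with $s=t$ if $\lambda=1$.
\end{lemma}

\begin{proof}
For $n\in\Nset$, $\pi=e_0-|n_0|$ and real $s\le t$,
\begin{align*}
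H(s,t;g,h)-(g\cdot n_0-h\cdot n_1)=(t-s)(\lambda-\pi)&+\sum_y\{m_0(g-s)_+-n_0(g-s)\}\\
&+\sum_y\{m_1(t-h)_+-n_1(t-h)\},
\end{align*}
where the argument $y$ is suppressed. Every term on the right is nonnegative. All vanish exactly when
\begin{equation}\label{slack}
\begin{gathered}
s<t\Rightarrow\pi=\lambda,\qquad g(y)>s\Rightarrow n_0(y)=m_0(y),\qquad g(y)<s\Rightarrow n_0(y)=0,\\
h(y)<t\Rightarrow n_1(y)=m_1(y),\qquad h(y)>t\Rightarrow n_1(y)=0.
\end{gathered}
\end{equation}
The function $H$ is the Lagrangian dual function, with multiplier $t$ for the equality in $\Nset$ and multiplier $t-s\ge0$ for $e_0-|n_0|\le\lambda$. By linear programming duality, $n^*$ satisfies \eqref{slack} for some real $s\le t$. If $\lambda=1$ the inequality is redundant, and we may take $s=t$.

Since $\rho(a)<\rho(b)$ implies $a<b$, conditions \eqref{slack} still hold after $\rho$ is applied to $g$, $h$, $s$ and $t$. This proves (a). For (b), take $\rho(a)=\min\{2q,\max(0,\lfloor a\rfloor)\}$. It fixes $g$ and $h$, and sends $s$ and $t$ into $\{0,\ldots,2q\}$.
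\end{proof}

\begin{lemma}\label{exchange}
Let $C$ and $D$ range over the subsets of size $q$ of a finite ordered set $J$, with $|J|\ge q$. Suppose that each coordinate of $g$ and $h$, as a function of $(C,D)$, is either a fixed integer in $[0,2q]$ or $|C\cap I|+|D\cap I|$ for a fixed initial segment $I$ of $J$. Then
\[
\max_{n\in\Nset}\min_{C,D}F(n;C,D)=\min_{C,D}\max_{n\in\Nset}F(n;C,D).
\]
\end{lemma}

\begin{proof}
Call the left side $v$. It is at most the right side, so it suffices to find one pair $(C,D)$ with $\max_nF(n;C,D)\le v$. Since $F$ is affine in $n$, the minimax theorem gives a random pair $(C,D)$ with $\max_nE\{F(n;C,D)\}=v$. Let $n^*$ attain this maximum. Then $n^*$ maximizes $\bar g\cdot n_0-\bar h\cdot n_1$, where $\bar g=E(g)$ and $\bar h=E(h)$.

Identify $J$ with $\{1,\ldots,L\}$. For $j=0,\ldots,L$ put $W(j)=E|C\cap[1,j]|$ and $W'(j)=E|D\cap[1,j]|$, and interpolate linearly on $[0,L]$. Both functions rise from $0$ to $q$ with slopes in $[0,1]$. For $u\in[0,1)$ define
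\[
W_u=\lfloor W+u\rfloor,\qquad W'_u=\lceil W'-u\rceil .
\]
On the integers, these rise from $0$ to $q$ in steps of $0$ or $1$. They are therefore the counting functions of sets $C_u,D_u\subseteq J$ of size $q$. Their averages over $u$ are $W$ and $W'$, and $F(n^*;C,D)$ is affine in the two counting functions. Hence
\begin{equation}\label{avg}
\int_0^1F(n^*;C_u,D_u)\,du=v.
\end{equation}

The continuous function $W+W'$ maps $[0,L]$ onto $[0,2q]$. On any interval where it is constant, both summands are constant. Thus $W_u+W'_u=\rho_u(W+W')$ for a nondecreasing function $\rho_u$ on $[0,2q]$, which we extend by constants to $\mathbb R$. At a point where $W+W'$ equals an integer $r$,
\[
W'_u=\lceil r-W-u\rceil=r-W_u,
\]
so $\rho_u(r)=r$. By the hypothesis on the coordinates, the vectors $g$ and $h$ belonging to $(C_u,D_u)$ are therefore $\rho_u(\bar g)$ and $\rho_u(\bar h)$. Lemma \ref{order}(a) gives $\max_nF(n;C_u,D_u)=F(n^*;C_u,D_u)$ for every $u$. By \eqref{avg}, this is at most $v$ for some $u$.
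\end{proof}

The hypothesis of Lemma \ref{exchange} holds for $g=h=N$. It also holds for
\[
g_N=\{N(0),\ldots,N(K-2),2q-1\},\qquad h_N=\{1,N(0),\ldots,N(K-2)\}.
\]
Lemmas \ref{strata}, \ref{exchange} and \ref{order}(b), in that order, show that the three maxima are $\psi_U(p)$, $\theta_U(p)$ and $\phi_U(p)$. Reversing the outcome scale preserves $\M_\lambda$ and sends $(\psi,\theta,\phi)$ to $(1-\theta,1-\psi,-\phi)$. This gives the lower bounds. \qed

\subsection*{S2. Proof of Theorem \ref{count}}

\emph{Reduction to vertices.} Each subject links an observed cell $(x,y)$ in arm 0 to one in arm 1. Maximizing $E(f-1)$ in $\M_1$ is thus a transportation problem. Its dual minimizes
\[
\sum_y(\gamma_yp_{0y\cdot1}+\delta_yp_{1y\cdot1}-\alpha_yp_{0y\cdot0}-\beta_yp_{1y\cdot0})
\]
subject to one family of constraints for each stratum:
\begin{gather*}
\delta_j-\alpha_i\ge f(i,j)-1,\qquad\gamma_i-\beta_j\ge f(i,j)-1,\\
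\gamma_i-\alpha_i\ge\max_jf(i,j)-1,\qquad\delta_j-\beta_j\ge\max_if(i,j)-1.
\end{gather*}
Identify solutions that differ by a common constant. Regard the $4K$ variables as nodes, adjacent when their constraint holds with equality. A feasible point is a vertex exactly when this graph is connected.

For a vertex, positive masses on its edges generate a set of laws $p$ with nonempty interior in the product of the two simplices, because the graph is connected. At each such law the vertex is the only minimizer, by complementary slackness. Any finite list of affine functions with the correct minimum must contain one that agrees with this vertex on an open set, and hence everywhere. The vertices themselves form such a list. So the required number is the number of vertices.

\emph{Candidates.} For $\theta$, lower the indices of $\beta$ and $\delta$ by one, so that they run from $-1$ to $K-2$. The first two constraints then have right side $-1(j<i)$ for both estimands. We call the indices positions. For $\theta$, position $-1$ carries only $\beta,\delta$, and position $K-1$ carries only $\alpha,\gamma$.

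Fix $k,l$ and $s=t\in\{0,1,2\}$. Define the excess at position $y$ as $N(y)-s$, except that for $\theta$ it is $1-s$ at positions $-1$ and $K-1$. Expanding the minima $m_x(y)$ in Theorem \ref{psi} or \ref{theta} gives the following dual points. Start with
\[
\alpha_y=\delta_y=1(k\le y),\qquad\beta_y=\gamma_y=s-1(l\le y).
\]
Where the excess is positive, either lower $\alpha_y$ or raise $\gamma_y$ by that amount. Where it is negative, either lower $\beta_y$ or raise $\delta_y$ by its absolute value. Nothing is done if the position does not carry the nodes concerned. Call a changed node \emph{moved}. These candidates are feasible, and one of them is optimal at each compatible $p$. They therefore include every vertex.

\emph{Which candidates are vertices.} A moved node is a leaf, attached to the node that could have been moved instead. Deleting it does not affect connectedness. Unmoved $\alpha_i$ and $\delta_j$ are adjacent exactly when
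\[
i\le j<k,\qquad k\le i\le j,\qquad\text{or}\qquad j<k\le i.
\]
The same holds for $\gamma_i$ and $\beta_j$, with $l$ in place of $k$. The families $\{\alpha,\delta\}$ and $\{\beta,\gamma\}$ of unmoved nodes are joined precisely at the positions with zero excess. We claim that a candidate is a vertex if and only if
\begin{itemize}
\item[(i)] some position has zero excess, and
\item[(ii)] those of $\alpha_k,\delta_{k-1},\gamma_l,\beta_{l-1}$ that exist are unmoved.
\end{itemize}

Condition (i) is needed to join the two families. If $\alpha_k$ is moved, then $\delta_k$ is isolated. If $\delta_{k-1}$ is moved, then $\alpha_{k-1}$ is isolated. For $\theta$ there are two cases in which the isolated node just named does not exist. If $k=K-1$ and $\alpha_k$ is moved, then $s=0$ and $\delta_{-1}$ is isolated. If $k=0$ and $\delta_{-1}$ is moved, then $s=2$ and $\alpha_{K-1}$ is isolated. The argument for $l$ is the same, so (ii) is necessary.

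Conversely, under (ii), $\alpha_k$ is adjacent to every unmoved $\delta_j$, and $\delta_{k-1}$ to every unmoved $\alpha_i$. For $\psi$ with $k=0$, use $\delta_{K-1}$ in place of $\delta_{k-1}$. It is unmoved because the excess is nondecreasing and vanishes somewhere. Thus the first family is connected, and likewise the second. Condition (i) joins them, which proves the claim.

Distinct candidates satisfying (i) and (ii) are distinct vertices. Indeed, $k$ is the first index maximizing $\alpha$, $l$ is the first index minimizing $\gamma$, and $s=2+\min\gamma-\max\alpha$. The moved nodes can then be read off.

\emph{Counting.} If $k=l$ and position $k-1$ exists, the excess strictly increases from $k-1$ to $k$, so (ii) fails. In the remaining cases let $r$ be the number of positions at which a choice is made. Put
\[
T=\sum_{r=2}^{K-1}(r-1)2^{r-2}=(K-3)2^{K-2}+1.
\]

For $\psi$, the nonzero cut points split the levels into blocks, and $s$ selects the block with zero excess. Each nonzero cut point fixes one of the $r$ choices, by (ii).
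\begin{itemize}
\item The case $k=l=0$ gives one vertex.
\item If exactly one of $k,l$ is nonzero, there are two ways to select it and two blocks. This gives $4\sum_{r=1}^{K-1}2^{r-1}=2^{K+1}-4$ vertices.
\item If both are nonzero, there are two orders, three blocks, and $r-1$ ways to divide $r$ positions between the other two blocks. This gives $6T$ vertices.
\end{itemize}
The sum is $(3K-5)2^{K-1}+3$.

For $\theta$, take $k<l$ and double the result.
\begin{itemize}
\item If $s=0$, condition (i) says that $k\ge1$. There are $r=K-k$ choices, two of them fixed, and $r-1$ values of $l$. This gives $T$ vertices.
\item If $s=2$, condition (i) says that $l\le K-2$. Now $r=l+1$, and we again get $T$.
\item If $s=1$, condition (i) always holds. The choices lie in the blocks $\{0,\ldots,k-1\}$ and $\{l,\ldots,K-2\}$, and one is fixed in each nonempty block. This gives $1+\sum_{r=1}^{K-2}\{2\cdot2^{r-1}+(r-1)2^{r-2}\}=K2^{K-3}$ vertices.
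\end{itemize}
The total is $4T+K2^{K-2}=(5K-12)2^{K-2}+4$. Reversing the scale gives the counts for the lower bounds. \qed

\subsection*{S3. Proof of Theorem \ref{real}}

We first extend \eqref{trial} to finite measures on $\mathbb R$, with a supremum and infima. The expressions remain upper bounds because of the pointwise inequalities
\[
f(i,j)-1\le1(j\ge k)-1(i\ge k)\ \text{ for }\psi,\qquad f(i,j)-1\le\sum_{k\in C}\{1(j>k)-1(i\ge k)\}\ \text{ for }\theta,\phi.
\]
For sharpness, fix $\varepsilon>0$. Choose finitely many points so that each open interval $I$ of their complement has $(\mu_0+\mu_1)(I)\le\varepsilon$. Form an ordinal scale with one level for each point and two for each interval. Place $\mu_1(I)$ on the lower of its two levels and $\mu_0(I)$ on the upper.

A joint distribution on this scale lifts to one with margins $\mu_0,\mu_1$, by using product measures within pairs of cells. Lifting does not decrease $f$, since pairs within one interval were counted as harmed. At a point, the ordinal and real values of $\Delta$ and $\Gamma$ agree. At either level of $I$, they differ by at most $\varepsilon$ from their values at any real $k\in I$, and the two levels can be assigned distinct such $k$. By \eqref{trial}, some lifted distribution comes within $2\varepsilon$ of the claimed bound.

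The proof of Lemma \ref{strata} now applies to measures $n_x\le m_x$. Never-takers and always-takers can all be given $Y(1)=Y(0)+1$, so they contribute zero. The supremum of the estimand is therefore $1+\sup_n\inf_{C,D}F(n;C,D)$. Put $v=\inf_{C,D}\sup_nF(n;C,D)$.

Let $J\subset\mathbb R$ be finite with $|J|\ge q$. For $C,D\subseteq J$, the functions $g$ and $h$ are constant on the cells formed by the points of $J$ and the intervals of its complement. Thus $F$ depends only on the cell masses of $n$. Every feasible vector of cell masses is realized by taking $n_x$ proportional to $m_x$ within each cell. Lemma \ref{order}(b) then shows that $1+v$ is the stated formula. Lemma \ref{exchange} gives an $n\in\Nset$ with $F(n;C,D)\ge v$ for all $C,D\subseteq J$.

Identify $n_x$ with its density with respect to $m_x$. Then $\Nset$ is a closed, bounded, convex subset of $L^2(m_0)\times L^2(m_1)$, so it is weakly compact. The sets $\{n\in\Nset:F(n;C,D)\ge v\}$ are weakly closed, and we have just shown that any finitely many of them intersect. Hence they have a common point, and $\sup_n\inf_{C,D}F\ge v$. The reverse inequality always holds. The lower bounds follow on replacing $Y$ by $-Y$. \qed

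\subsection*{S4. Proof of Theorem \ref{three}}

\emph{The law.} Name the lowest $4M+5$ levels, in increasing order,
\[
c_0,\ i_*,\quad b_0,\ i_0,\ c_1,\ i'_0,\quad\ldots,\quad b_{M-1},\ i_{M-1},\ c_M,\ i'_{M-1},\quad o_1,\ o_2,\ o_3.
\]
Put $x_r=-2^{M-r-1}/(2^M-1)$ for $0\le r\le M$. Then $-1\le x_r<0$, $x_r=2x_{r+1}$ and $x_M-x_0=1/2$. Consider the following table, where $0\le r<M$.
\[
\begin{array}{llll}
\text{level }i&S_i&\text{partners }j&v_i\\\hline
i_*&\{1,2\}&c_0,\ c_M&2x_0\\
i_r&\{1\}&c_r,\ b_r&x_r\\
i'_r&\{1,2\}&b_r,\ c_{r+1}&x_r\\
o_1&\{1,3\}&c_0,\ldots,c_M&0\\
o_2&\{2,3\}&c_0,\ldots,c_M&0\\
o_3&\{2\}&b_0,\ldots,b_{M-1}&0
\end{array}
\]
For each listed $i$ and each of its partners $j$, form the type of subject with $Y(0)=i$, $Y(1)=j$ and $X(z)=1(z\in S_i)$. Give these types equal probabilities. Call this distribution $Q$, and let $p^*$ be its observed law.

\emph{$Q$ minimizes the estimands.} Define vectors $w(c_r)=(x_r,x_r,-x_r)$ and $w(b_r)=(x_r,0,0)$. For every listed $i$ and every $j$ among $c_0,b_0,c_1,\ldots,c_M$,
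\begin{equation}\label{cert}
\sum_{z\in S_i}w_z(j)-v_i\le1(j>i),\qquad\text{with equality if $j$ is a partner of $i$.}
\end{equation}
The equalities are immediate. For the first three rows, the inequalities hold because $w_1$ and $w_1+w_2$ are nondecreasing along $c_0,b_0,c_1,\ldots,c_M$, with total increases $1/2$ and $1$, and the last such level below $i$ is a partner. For the last three rows they hold because $w_1+w_3$, $w_2+w_3$ and $w_2$ are nonpositive.

Put $\sigma_z(j)=w_z(j)-1$, which lies in $[-2,0]$. Put $\tau_z(i)=-2$ for $z\in S_i$, and $\tau_z(i)=(|S_i|-v_i)/(3-|S_i|)\ge0$ otherwise. Then $\sum_z\max\{\tau_z(i),\sigma_z(j)\}$ equals the left side of \eqref{cert}. Under any distribution that generates $p^*$, the score
\[
\sum_{z:X(z)=0}\tau_z\{Y(0)\}+\sum_{z:X(z)=1}\sigma_z\{Y(1)\}
\]
is almost surely defined, and its mean is determined by $p^*$. The score is at most $1\{Y(1)>Y(0)\}$. For always-takers this follows from $\sigma_z\le0$, for never-takers from \eqref{cert} with $j=c_0$, and for all others from \eqref{cert} directly. Under $Q$ equality holds, so $Q$ minimizes $\theta$. Since $\theta\le(1+\phi)/2\le\psi$ always, with equality under $Q$, it minimizes the other two as well.

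\emph{The coefficients.} Take a valid affine lower bound that is sharp at $p^*$, and let $\eta_z(j)$ be its coefficient of $p_{1j\cdot z}$. A population consisting of a single type belongs to the model, so the bound holds for each type. It holds with equality on average under $Q$, and hence for each type in $Q$.

Subtract these equalities for two partners of the same $i$. This shows that $\sum_{z\in S_i}\eta_z(j)$ is the same for all partners $j$, except that for $i_*$ it is larger by one at $c_M$ than at $c_0$. Write $\xi_r=\eta_1(c_r)$. The rows of the table now give the following.
\begin{itemize}
\item Rows $o_1$ and $o_2$ show that $\eta_2(c_r)-\xi_r$ does not depend on $r$.
\item Row $i_r$ gives $\eta_1(b_r)=\xi_r$, and row $o_3$ shows that $\eta_2(b_r)$ does not depend on $r$.
\item The rows $i'_r$ then show that $2\xi_{r+1}-\xi_r$ does not depend on $r$.
\item Row $i_*$ gives $2(\xi_M-\xi_0)=1$.
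\end{itemize}
The differences $\xi_{r+1}-\xi_r$ thus halve at each step and sum to $1/2$. This is the stated formula.

Finally, the sharp lower bound is the value of a linear program, so it is convex and continuous on the polytope of compatible laws. Suppose that at each law it agrees with one of finitely many affine functions. Those that agree with it on a relatively open set are valid bounds, by convexity. The closed sets on which these agree with it have dense union, so one of them contains $p^*$. That function has $M+1$ distinct coefficients $\xi_0,\ldots,\xi_M$. Their successive differences are not integers, even after the doubling needed for $\phi$. Since $M$ is arbitrary, the last assertion follows for the lower bounds. Reversing the scale gives it for the upper bounds. \qed

\end{document}
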